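\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{argmin}}

\title{On the exact order of convergence of alternating minimization for blockwise smooth and strongly convex problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the worst-case order of convergence of two-block alternating minimization is determined under blockwise strong convexity, in terms of the initial distance to a minimizer and without any assumption on the level sets. The objective is the sum of a jointly convex differentiable part and block-separable convex terms. A block is called $\kappa$-conditioned if the differentiable part is $L$-smooth and $(L/\kappa)$-strongly convex in that variable, on the whole space. For Hilbert spaces and $\kappa>1$, two cases are settled: (i) if both blocks are $\kappa$-conditioned, the worst objective error after $k$ iterations has order $k^{-\alpha(\kappa)}$, where $\alpha(\kappa)=2\sqrt\kappa/(1+\kappa)$; (ii) if this is assumed of one block only, the order is $k^{-\alpha(\hat\kappa)}$, where $\hat\kappa=\kappa+[\sqrt\kappa-\sqrt2]_+^2$. Each order is attained by a single problem. Hence, the radius of the level set in the $\mathcal O(1/k)$ bounds of Beck and of Both cannot be replaced by the initial distance, however close $\kappa>1$ is to one. Moreover, a second $\kappa$-conditioned block improves the exponent precisely when $\kappa>2$. In general Banach spaces, the optimal exponent is shown to be of order $\kappa^{-1/2}$.
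\end{abstract}

\section{Introduction}

Alternating minimization is the two-block version of exact block coordinate descent. It is a standard method for problems of the form
\begin{align}\label{problem}
 \min\left\{H(x_1,x_2)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\,\big|\,(x_1,x_2)\in\B_1\times\B_2\right\},
\end{align}
in which a smooth convex function $f$ couples two variables and the convex functions $g_1,g_2$ act on them separately.

For two blocks, the known rates depend on the Lipschitz constants $L_1,L_2$ of the partial derivatives rather than on a global one. In Euclidean spaces, Beck and Tetruashvili~\cite{BT} and Beck~\cite{Beck} obtained errors of order $\min\{L_1,L_2\}R^2/k$. Here, $R$ is the radius of the initial level set around the minimizers. Both~\cite{Both} extended this to Banach spaces and showed that the two blocks contribute jointly: the minimum can be replaced by $(\beta_1/L_1+\beta_2/L_2)^{-1}$, where the $\beta_i$ compare the block norms with the norm of the product space. He also proved linear rates under two growth conditions, and pointed out that blockwise strong convexity, the usual source of a feasible descent property~\cite{LT}, is not needed for them.

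The radius $R$ can be infinite, or arbitrarily large, even if the initial guess is close to a minimizer. For the proximal gradient method, the initial distance takes its place. This suggests two questions on the reach of the results in~\cite{Both}. If blockwise strong convexity is assumed after all, can $R$ be replaced by the initial distance? And does the second block still contribute?

We answer both questions in Hilbert spaces. Let $\kappa>1$ bound the ratio of the smoothness and strong convexity constants of $f$ within a block, and define
\begin{align}\label{exponents}
 \alpha(\kappa):=\frac{2\sqrt\kappa}{1+\kappa}\in(0,1),\qquad
 \hat\kappa:=\kappa+\big[\sqrt\kappa-\sqrt2\,\big]_+^2 ,
\end{align}
where $[t]_+:=\max\{t,0\}$. Assuming that a minimizer exists, the contributions are the following.
\begin{itemize}
 \item If both blocks have condition number at most $\kappa$, the objective error is $\mathcal O(k^{-\alpha(\kappa)})$, and an explicit problem attains this order, cf.\ Sections~\ref{sec:upper} and~\ref{sec:two}.
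 \item If only one block is assumed to have condition number at most $\kappa$, the exact order is $k^{-\alpha(\hat\kappa)}$, cf.\ Sections~\ref{sec:upper} and~\ref{sec:one}. The loss for $\kappa>2$ is caused by an oscillation of period two, superimposed on a slow drift away from the minimizer.
 \item For any prescribed number of iterations, both lower bounds persist for finite-dimensional problems with compact level sets, cf.\ Corollary~\ref{cor:finite}.
\end{itemize}
Thus, the answer to the first question is negative for every $\kappa>1$, whereas it is known to be positive for $\kappa=1$. The answer to the second changes at $\kappa=2$. Above this threshold, even a somewhat worse conditioned second block improves the exponent. For general Banach spaces, we determine the exponent up to an absolute factor, cf.\ Section~\ref{sec:banach}. Related work is discussed in Section~\ref{sec:literature}.

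\section{The model problem with conditioned blocks}

Throughout, problem~\eqref{problem} is subject to the following assumptions.
\begin{itemize}
 \item[(A1)] $\B_1,\B_2$ are real Banach spaces, and $g_i:\B_i\to\R\cup\{\infty\}$ is proper and convex, $i=1,2$.
 \item[(A2)] $f:\B_1\times\B_2\to\R$ is convex, and it is Fr\'echet differentiable at every point of $\dom g_1\times\dom g_2$.
 \item[(A3)] $H$ has a minimizer $x^\star$, with value $H^\star$. If one variable is fixed in its domain, $H$ attains its minimum with respect to the other.
\end{itemize}
We fix $\kappa>1$ and call the first block \textit{$\kappa$-conditioned} if the following holds.
\begin{itemize}
 \item[(B1)] There is $L_1\in(0,\infty)$ such that, for each $x_2\in\dom g_2$, the function $f(\cdot,x_2)$ is differentiable and satisfies, for all $x_1,h\in\B_1$,
 \begin{align*}
  \frac{L_1}{2\kappa}\|h\|^2\le f(x_1+h,x_2)-f(x_1,x_2)-\ip{\nabla_1f(x_1,x_2)}{h}\le\frac{L_1}{2}\|h\|^2 .
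 \end{align*}
\end{itemize}
The same property of the second block, with a constant $L_2$, is called (B2). These properties do not imply bounded level sets, as $f(x)=\frac12(x_1-x_2)^2$ shows.

The letters $C,c$ denote positive constants depending only on $\kappa$, which may change from line to line. The same applies to constants hidden in $\mathcal O(\cdot)$.

We use one standard duality result~\cite[Theorem~18.15]{BC}. For a continuous convex function $h$ on a Hilbert space, with conjugate $h^*$, the following are equivalent: $h$ is $L$-smooth, i.e., has an $L$-Lipschitz gradient; $\frac L2\|\cdot\|^2-h$ is convex; $h^*-\frac1{2L}\|\cdot\|^2$ is convex; $h$ is differentiable with $L\ip{\nabla h(v)-\nabla h(w)}{v-w}\ge\|\nabla h(v)-\nabla h(w)\|^2$ for all $v,w$.

\section{Alternating minimization}

As in~\cite{Beck,Both}, the method starts from $x_1^0\in\dom g_1$ and $x_2^0\in\argmin H(x_1^0,\cdot)$. For $k\ge0$, it computes
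\begin{align*}
 x_1^{k+1}\in\argmin H(\cdot,x_2^k),\qquad x_2^{k+1}\in\argmin H(x_1^{k+1},\cdot).
\end{align*}
We write $x^k:=(x_1^k,x_2^k)$ and $x^{k+1/2}:=(x_1^{k+1},x_2^k)$, with objective values $H^k$ and $H^{k+1/2}$. The initial distance in a conditioned block is measured by
\begin{align*}
 D_i^2:=L_i\|x_i^0-x_i^\star\|^2 .
\end{align*}

\paragraph{Normalization.} In the proofs of the upper bounds, we translate the problem and rescale the norms so that $x^\star=0$, $H^\star=0$, and $L_i=1$ for each conditioned block. Passing from $H$ to $D^{-2}H(D\,\cdot)$ with $D>0$ preserves all assumptions. It therefore suffices to treat the case $D_i\le1$. We abbreviate
\begin{gather*}
 u_k:=x_1^k,\qquad s_k:=u_k-u_{k+1},\qquad p_k:=\nabla_1f(x^k),\qquad b_k:=p_{k+1}-\nabla_1f(x^{k+1/2}),\\
 \delta_k':=H^k-H^{k+1/2},\qquad \delta_k'':=H^{k+1/2}-H^{k+1},\qquad \delta_k:=\delta_k'+\delta_k''.
\end{gather*}
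The optimality conditions of the subproblems are
\begin{align}\label{optimality}
 -\nabla_1f(x^{k+1/2})\in\partial g_1(u_{k+1}),\qquad -\nabla_2f(x^k)\in\partial g_2(x_2^k).
\end{align}

\begin{lemma}[Basic inequalities]\label{lem:basic}
Assume $\mathrm{(A1)}$--$\mathrm{(A3)}$, $\mathrm{(B1)}$, and the normalization. For all $k\ge0$, $x\in\B_1\times\B_2$, and $\gamma\in[0,1]$,
\begin{align}
 f(x)+g_2(x_2)&\ge f(x^k)+g_2(x_2^k)+\ip{p_k}{x_1-u_k},\label{minorant}\\
 H(x)&\ge H^{k+1}+\ip{b_k}{x_1-u_{k+1}},\label{subgradient}\\
 H(x_1,x_2^k)&\ge H^{k+1/2}+\tfrac1{2\kappa}\|x_1-u_{k+1}\|^2,\label{strong}\\
 H((1-\gamma)u_k,x_2^k)&\le(1-\gamma)H^k+\tfrac{\gamma^2}2\|u_k\|^2.\label{trial}
\end{align}
\end{lemma}

\begin{proof}
Convexity of $f$ at $x^k$ and the second condition in~\eqref{optimality} give~\eqref{minorant}. Adding the subgradient inequality of $g_1$ at $u_{k+1}$ to~\eqref{minorant} for $k+1$ gives~\eqref{subgradient}. Adding it to the lower bound in (B1) at $x^{k+1/2}$ gives~\eqref{strong}. By the upper bound in (B1) and convexity of $g_1$, the left side of~\eqref{trial} is at most
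\begin{align*}
 (1-\gamma)H^k+\gamma\big[f(x^k)+g_2(x_2^k)-\ip{p_k}{u_k}+g_1(0)\big]+\tfrac{\gamma^2}2\|u_k\|^2 .
\end{align*}
The bracket is at most $H(0)=0$ by~\eqref{minorant}.
\end{proof}

We record three consequences. Taking $x_1=u_k$ in~\eqref{strong}, and combining~\eqref{strong} and~\eqref{trial} for $k=0$, $x_1=0$, $\gamma=1$, yields
\begin{align}\label{steps}
 \|s_k\|^2\le2\kappa\delta_k',\qquad\text{and}\qquad H^{1/2}\le\tfrac12,\quad \|u_1\|^2\le\kappa .
\end{align}
The choice $\gamma=H^k/r^2$ in~\eqref{trial} yields
\begin{align}\label{decrease}
 \delta_k'\ge\frac{(H^k)^2}{2r^2}\qquad\text{if } H^k\le1\text{ and } r\ge\max\{1,\|u_k\|\}.
\end{align}
Finally, $\{x^{k+1/2}\}_{k\ge0}$ is itself generated by alternating minimization, with the blocks exchanged. Under (B2), Lemma~\ref{lem:basic}, the bound on the steps, and~\eqref{decrease} thus have counterparts for the second block.

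\section{Banach case}\label{sec:banach}

In this section, a polynomial rate is derived for arbitrary norms. It also controls the first iterations in the sharper analysis of Section~\ref{sec:upper}.

\begin{theorem}[Polynomial convergence in Banach spaces]\label{thm:banach}
Assume $\mathrm{(A1)}$--$\mathrm{(A3)}$ and $\mathrm{(B1)}$. Then, for all $k\ge1$,
\begin{align*}
 H^k-H^\star\le C D_1^2\,k^{-1/(1+4\sqrt\kappa)} .
\end{align*}
\end{theorem}

\begin{proof}
Only indices with positive error need to be considered. Let $R_1:=\sqrt\kappa$ and $R_{k+1}:=R_k+\|s_k\|$, so that $R_k\ge\max\{1,\|u_k\|\}$. By~\eqref{steps} and~\eqref{decrease},
\begin{align*}
 \|s_k\|\le\sqrt{2\kappa}\,\frac{\delta_k}{\sqrt{\delta_k}}\le2\sqrt\kappa\,R_k\frac{\delta_k}{H^k}\le2\sqrt\kappa\,R_k\log\frac{H^k}{H^{k+1}} .
\end{align*}
Hence, $R_k(H^k)^{2\sqrt\kappa}$ is non-increasing, and $R_k^2\le\kappa(H^k)^{-\nu}$ with $\nu=4\sqrt\kappa$. Now~\eqref{decrease} gives $\delta_k\ge c(H^k)^{2+\nu}$. By convexity of $t\mapsto t^{-1-\nu}$,
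\begin{align}\label{recursion}
 (H^{k+1})^{-1-\nu}-(H^k)^{-1-\nu}\ge(1+\nu)(H^k)^{-2-\nu}\delta_k\ge c .
\end{align}
Summation and $H^1\le\frac12$ prove the claim.
\end{proof}

Theorem~\ref{thm:two} below shows that no exponent larger than $\alpha(\kappa)<2/\sqrt\kappa$ is possible. The optimal exponent over all Banach spaces therefore lies between $\frac15\kappa^{-1/2}$ and $2\kappa^{-1/2}$.

\section{Hilbert case}\label{sec:upper}

In this section, the upper bounds with the exponents~\eqref{exponents} are established.

\begin{theorem}[Convergence in terms of the initial distance]\label{thm:upper}
Assume $\mathrm{(A1)}$--$\mathrm{(A3)}$, and let $k\ge1$.
\begin{itemize}
 \item[$\mathrm{(I)}$] If $\B_1$ is a Hilbert space and $\mathrm{(B1)}$ holds, then
 \[ H^k-H^\star\le CD_1^2\,k^{-\alpha(\hat\kappa)}. \]
 \item[$\mathrm{(II)}$] If $\B_1,\B_2$ are Hilbert spaces and $\mathrm{(B1)}$, $\mathrm{(B2)}$ hold, then
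 \[ H^k-H^\star\le C(D_1^2+D_2^2)\,k^{-\alpha(\kappa)}. \]
\end{itemize}
\end{theorem}

The task is to find the exact rate at which the iterates can move away from $x^\star$ while the error decreases. This is done in two lemmas, both under the assumptions of (I) and the normalization. The first bounds the descent in one iteration by a quadratic form, up to telescoping terms. The second averages these terms out. Let
\begin{align*}
 d_k:=\tfrac12(p_k-p_{k+1}),\qquad q_\rho(v,w):=\rho^2\|v\|^2-2\ip vw+\|w\|^2 .
\end{align*}

\begin{lemma}[Descent in one iteration]\label{lem:descent}
For all $k\ge0$ and $0\le i<j$,
\begin{align}
 \|b_k\|^2+\|d_k\|^2+\|s_k\|^2&\le C\delta_k,\label{energy}\\
 \|d_i+\dots+d_{j-1}\|^2&\le C\sqrt{j-i}\,(H^i-H^j).\label{telescope}
\end{align}
Moreover, for each of the two choices
\begin{align}\label{choices}
 \mathrm{(I)}\quad\rho=\sqrt{\hat\kappa},\ \ \eta_k=\delta_k,\qquad\qquad
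 \mathrm{(II)}\quad\rho=\sqrt\kappa,\ \ \eta_k=2\delta_k',
\end{align}
there are $c_1,c_2\in\R$, depending only on $\kappa$, such that
\begin{align}\label{form}
 q_\rho(b_k+c_1d_k,\,s_k+c_2d_k)\le(\rho^2-1)\eta_k .
\end{align}
\end{lemma}

\begin{proof}
We omit the index of $s_k,b_k,d_k$, put $M:=\kappa-1$, and define
\begin{align*}
 h(v):=f(u_{k+1}+v,x_2^k)-f(x^{k+1/2})-\ip{\nabla_1f(x^{k+1/2})}{v},\qquad a:=\nabla h(s)=b+2d .
\end{align*}
The first condition in~\eqref{optimality} gives $\delta_k'\ge h(s)$. Inequality~\eqref{minorant} for $k+1$, evaluated at $(u_{k+1}+v,x_2^k)$, gives $\delta_k''\ge\ip bv-h(v)$ for all $v$. Thus, $\delta_k''\ge h^*(b)$.

By (B1) and duality, $h^*=\frac12\|\cdot\|^2+\phi$, where $\phi$ is convex and $M$-smooth with $\phi\ge\phi(0)=0$. Let $y:=\nabla\phi(a)=s-a$. Fenchel's identity yields $h(s)=\frac12\|a\|^2+\phi^*(y)$, so
\begin{align}\label{halves}
 \delta_k'\ge\tfrac12\|a\|^2+\phi^*(y),\qquad \delta_k''\ge\tfrac12\|b\|^2+\phi(b).
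\end{align}
Furthermore, $\phi^*$ is $(1/M)$-strongly convex with $\phi^*(0)=0$, and
\begin{align}\label{cocoercive}
 \phi^*(y)\ge\frac{\|y\|^2}{2M},\qquad\ip ay\ge\frac{\|y\|^2}M .
\end{align}
Together with~\eqref{steps}, this proves~\eqref{energy}. It also gives $2M\delta_k'\ge M\|a\|^2+\|s-a\|^2$, which is~\eqref{form} for choice (II) with $c_1=2$, $c_2=0$.

For choice (I), let $\lambda\in(0,1]$. Strong convexity gives $\phi^*(\lambda y)\le\lambda\phi^*(y)-\frac{\lambda(1-\lambda)}{2M}\|y\|^2$. Using $\phi(b)\ge\lambda\ip by-\phi^*(\lambda y)$ and both parts of~\eqref{cocoercive}, we obtain
\begin{align*}
 \phi^*(y)+\phi(b)\ge\lambda\ip by+\frac{1-\lambda^2}{2M}\|y\|^2\ge-2\lambda\ip dy+\frac{\|y\|^2}m,\qquad m:=\frac{2M}{1+2\lambda-\lambda^2}.
\end{align*}
Since $\frac12(\|a\|^2+\|b\|^2)=\|b+d\|^2+\|d\|^2$, adding the inequalities~\eqref{halves} leads to
\begin{align*}
 \delta_k\ge\|b+d\|^2+\tfrac1m\|y-m\lambda d\|^2+(1-m\lambda^2)\|d\|^2 .
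\end{align*}
For $\kappa\le2$, take $\lambda=1$, so that $m=\kappa-1\le1$. For $\kappa>2$, take $\lambda=(\sqrt{2\kappa}-1)^{-1}$, so that $m=\lambda^{-2}$. In both cases, $m\lambda^2\le1$ and $1+m=\hat\kappa$. This proves~\eqref{form} with $c_1=1$, $c_2=-1-m\lambda$.

It remains to show~\eqref{telescope}. Evaluate~\eqref{minorant} for the index $j$ at $(u_i+p_j-p_i,x_2^i)$, bound its left side by (B1) at $x^i$, and add the subgradient inequality of $g_1$ between $u_j$ and $u_i$. The result is
\begin{align*}
 \tfrac12\|p_i-p_j\|^2\le H^i-H^j-\ip{b_{j-1}}{u_i-u_j}.
\end{align*}
By~\eqref{energy}, $\|b_{j-1}\|^2\le C(H^i-H^j)$ and $\|u_i-u_j\|^2\le C(j-i)(H^i-H^j)$. The claim follows.
\end{proof}

\begin{lemma}[Drift within a thin layer of values]\label{lem:drift}
Let $r_j^2:=1+\|u_j\|^2$, and let $\rho,\eta_j$ be either choice in~\eqref{choices}. There is $n_0=n_0(\kappa)$ such that the following holds for integers $n\ge n_0$. If $k<l$ and
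\begin{align*}
 (n+1)^{-5}\le H^l\le H^k\le n^{-5},\qquad H^k-H^{k+n}\le5n^{-7},
\end{align*}
then
\begin{align}\label{drift}
 \log\frac{r_l^2}{r_k^2}\le(n+1)^5\bigg[\frac{\rho^2-1}{2\rho}\sum_{j=k}^{l-1}\eta_j-\frac{\rho-1}\rho\big(H^k-H^l\big)\bigg]+Cn^{-5/4}.
\end{align}
\end{lemma}

\begin{proof}
Put $t:=(n+1)^{-5}$, $N:=l-k$, and $E:=H^k-H^l\le5n^{-6}$. Unless stated otherwise, sums run over $k\le j<l$.

\textit{Step 1: the displacement is small.} Let $U:=\max_{k\le j\le l}\|u_j\|$. Inequality~\eqref{subgradient} at $x=0$ gives $\ip{b_j}{u_{j+1}}\ge t$. By~\eqref{energy}, it follows that $Nt^2\le CEU^2$, and thus $\sum\|s_j\|\le C\sqrt{NE}\le CU/n$. For $n_0$ large, this implies $U\le2r_k$. Consequently,
\begin{align}\label{short}
 Nt^2\le CEr_k^2,\qquad \sum\|s_j\|+\sum\|b_j\|\le Cr_k/n .
\end{align}
Define $z:=tu_k/r_k^2$ and $G:=\ip z{u_l-u_k}$. Then $\|z\|\le t/r_k$, and
\begin{align}\label{radius}
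 \log\frac{r_l^2}{r_k^2}\le\frac{r_l^2-r_k^2}{r_k^2}\le\frac{2G}t+Cn^{-2}.
\end{align}

\textit{Step 2: averaging.} From now on, $b,d,s$ denote the sequences $(b_j),(d_j),(s_j)$ for $k\le j<l$, extended by zero to elements of $\ell^2(\mathbb Z;\B_1)$. Let $e$ be the sequence that equals $z$ on the same range and zero elsewhere. By~\eqref{energy} and~\eqref{short}, all four have norm $\mathcal O(n^{-3})$. Consider the operator
\begin{align*}
 (Kv)_j:=\tfrac1n(v_{j+1}+\dots+v_{j+n}),\qquad\|K\|\le1 .
\end{align*}
Each index lies in $n$ windows of length $n$, so~\eqref{telescope} gives $\|Kd\|^2+\|K^*d\|^2\le Cn^{-1/2}E$. The sequences $Ke-e$ and $K^*e-e$ have at most $2n$ non-zero entries, each of norm at most $\|z\|\le n^{-5}$. Hence,
\begin{align}\label{small}
 \|Kd\|+\|K^*d\|+\|Ke-e\|+\|K^*e-e\|=\mathcal O(n^{-13/4}).
\end{align}
With $\varepsilon:=n^{-25/4}$, this also shows $\ip de=\ip{Kd}e+\ip d{e-K^*e}=\mathcal O(\varepsilon)$.

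\textit{Step 3: two consequences of convexity.} First, $\ip{b_j}z\ge\|z\|^2-tr_k^{-2}\|b_j\|\,\|u_{j+1}-u_k\|$. Summing, and using~\eqref{short} and $G=-\ip se$, we get
\begin{align}\label{Z}
 Z:=\rho\ip{b-e}e-\ip se\ge G-Cn^{-7}.
\end{align}
Second, for $i=\min\{j+n+1,l\}$, inequality~\eqref{subgradient} at $x^i$ reads $n\ip{b_j}{(Ks)_j}\ge H^{j+1}-H^i$. When summing over $j$, each of the decrements $\delta_{k+n},\dots,\delta_{l-1}$ is counted $n$ times. Therefore,
\begin{align}\label{lookahead}
 \ip b{Ks}\ge E-5n^{-7}.
\end{align}

\textit{Step 4: conclusion.} Let $v:=b+c_1d$, $w:=s+c_2d$, $\tilde v:=v-e$, and $\tilde w:=w+\rho e$. Summing~\eqref{form} and expanding the quadratic form on $\ell^2(\mathbb Z;\B_1)$ gives
\begin{align*}
 (\rho^2-1)\sum\eta_j\ge q_\rho(v,w)
 &=q_\rho(\tilde v,\tilde w)+2(\rho+1)\big[\rho\ip{v-e}e-\ip we\big]\\
 &=q_\rho(\tilde v,\tilde w)+2(\rho+1)Z+\mathcal O(\varepsilon).
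\end{align*}
On the other hand, by $\|K\|\le1$ and~\eqref{small},
\begin{align*}
 q_\rho(\tilde v,\tilde w)\ge2(\rho-1)\|\tilde v\|\,\|\tilde w\|\ge2(\rho-1)\ip{\tilde v}{K\tilde w}=2(\rho-1)\big[\ip b{Ks}+Z\big]+\mathcal O(\varepsilon).
\end{align*}
With~\eqref{Z} and~\eqref{lookahead}, we arrive at $4\rho G\le(\rho^2-1)\sum\eta_j-2(\rho-1)E+C\varepsilon$. Inserting this into~\eqref{radius} proves~\eqref{drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each case, we use the corresponding choice in~\eqref{choices} and put $\nu:=(\rho-1)^2/(2\rho)$. Note that $1/(1+\nu)=\alpha(\rho^2)$. In case (I), let $\Lambda_j:=\log(1+\|x_1^j\|^2)$. In case (II), let $\Lambda_j$ be the mean of $\log(1+\|x_1^j\|^2)$ and $\log(1+\|x_2^j\|^2)$.

For $n\ge n_0$, the set $J_n:=\{j\,|\,(n+1)^{-5}<H^j\le n^{-5}\}$ is an interval of integers, which is finite by Theorem~\ref{thm:banach}. If it is non-empty, we claim that
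\begin{align}\label{layer}
 \Lambda_{l'}-\Lambda_{k'}\le\frac{5\nu}n+Cn^{-5/4}\qquad\text{for } k'=\min J_n\le l'\le1+\max J_n .
\end{align}
By~\eqref{steps} and the Cauchy--Schwarz inequality, any $3n^2$ iterations after $k'$ move a conditioned block by $\mathcal O(n^{-3/2})$. As $u\mapsto\log(1+\|u\|^2)$ is $1$-Lipschitz, they change $\Lambda$ by $\mathcal O(n^{-3/2})$. We may thus assume $l'-k'>3n^2$.

The error decreases by at most $5n^{-6}$ within $J_n$. Hence, one of the indices $k=k'+i(n+1)$, $0\le i<n$, satisfies $H^k-H^{k+n+1}\le5n^{-7}$. Put $l:=l'-2$ and $E:=H^k-H^l\le5n^{-6}$. It suffices to estimate $\Lambda_l-\Lambda_k$, and Lemma~\ref{lem:drift} applies to $k,l$.

In case (I), the bracket in~\eqref{drift} equals $\nu E$. In case (II), the lemma applies also to $\{x^{j+1/2}\}$ with the blocks exchanged. There, $\eta_j=2\delta_j''$, and the total decrease is $H^{k+1/2}-H^{l+1/2}\ge E-5n^{-7}$. The mean of the two brackets is therefore at most $\nu E+5n^{-7}$. This proves~\eqref{layer} in both cases.

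Let $j_0$ be the first index with $H^{j_0}\le n_0^{-5}$. Theorem~\ref{thm:banach} gives $j_0\le C$, so $\Lambda_{j_0}\le C$ by~\eqref{steps}. Summing~\eqref{layer} over the layers yields $\Lambda_j\le C+5\nu\log n$ for $j\in J_n$, and hence
\begin{align*}
 \exp(\Lambda_j)\le C(H^j)^{-\nu}\qquad\text{for } j\ge j_0\text{ with }H^j>0 .
\end{align*}
For each such $j$, some conditioned block thus satisfies $1+\|x_i^j\|^2\le C(H^j)^{-\nu}$. If it is the first, \eqref{decrease} gives $\delta_j\ge c(H^j)^{2+\nu}$. If it is the second, the same bound follows from the counterpart of~\eqref{decrease} when $H^{j+1/2}\ge H^j/2$, and it is obvious otherwise. Summing~\eqref{recursion} from $j_0$ on, and using $H^k\le\frac12$ for $1\le k\le j_0$, completes the proof.
\end{proof}

\section{Sharpness for two conditioned blocks}\label{sec:two}

In this section, the order in Theorem~\ref{thm:upper}\,(II) is attained. The blocks are coupled by an asymmetric least squares penalty.

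\begin{theorem}[Lower bound for two conditioned blocks]\label{thm:two}
For every $\kappa>1$, there is a problem in separable Hilbert spaces satisfying $\mathrm{(A1)}$--$\mathrm{(A3)}$, $\mathrm{(B1)}$, and $\mathrm{(B2)}$, with $L_1=L_2=1$, $g_1\equiv0$, and $g_2$ Lipschitz continuous, and there is an initial guess, such that the iterates are unique and
\begin{align*}
 H^k-H^\star\ge c\,k^{-\alpha(\kappa)}\qquad\text{for all }k\ge1 .
\end{align*}
\end{theorem}

\begin{proof}
\textit{Step 1: scalar sequences.} Let $\rho:=\sqrt\kappa$ and
\begin{align*}
 A(z):=\frac{(1+z)^2+(1-\rho z)^2}2,\qquad B(z):=1+\frac{2\rho}{\rho-1}z,\qquad\gamma:=\frac{1+\rho^2}{\rho-1}>\rho .
\end{align*}
Near zero, $zB(z)/A(z)=z+\gamma z^2+\mathcal O(z^3)$. For sufficiently small $z_1\in(0,1/\rho)$, the local inverse of this map therefore defines a sequence $z_k\downarrow0$ with
\begin{align}\label{z}
 z_{k-1}=\frac{z_kB(z_k)}{A(z_k)}>\frac{z_k}{1-\rho z_k},\qquad k\ge2 .
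\end{align}
From $1/z_k=1/z_{k-1}+\gamma+\mathcal O(z_k)$, we get first $z_k=\mathcal O(1/k)$ and then $z_k=(\gamma k)^{-1}+\mathcal O(k^{-2}\log k)$. Define
\begin{align*}
 h_k:=\prod_{j=2}^k\frac1{A(z_j)},\qquad W_k:=\prod_{j=2}^k\frac{(1-\rho z_j)^2}{A(z_j)},\qquad E_k:=\Big(1-\frac1\rho\Big)z_kh_k .
\end{align*}
The factors of $W_k$ are smaller than one and equal $1-(\rho+1)z_j+\mathcal O(z_j^2)$, so $W_k$ decreases strictly to zero. By~\eqref{z}, $E_{k-1}=B(z_k)E_k$. Since $2\rho/((\rho-1)\gamma)=\alpha(\kappa)$, it follows that
\begin{align}\label{E}
 c\,k^{-\alpha(\kappa)}\le E_k\le C\,k^{-\alpha(\kappa)} .
\end{align}

\textit{Step 2: the trajectory.} Let $\B_1=\B_2$ be the sequence space with norm $\|v\|^2=\sum_{i\ge0}w_iv(i)^2$, where $w_0:=1$ and $w_i:=W_i-W_{i+1}$ for $i\ge1$. Define positive sequences by $v_1:\equiv1$ and, for $k\ge2$,
\begin{align*}
 v_k(i):=\frac{v_{k-1}(i)}{1+z_k}\quad(i<k),\qquad v_k(i):=\frac{v_{k-1}(i)}{1-\rho z_k}\quad(i\ge k).
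\end{align*}
Write $v_k=v_k'+v_k''$, where $v_k'$ is supported on $\{i<k\}$ and $v_k''$ on $\{i\ge k\}$. The choice of the weights gives $\|v_k''\|^2=h_k$. Moreover, $\|v_k'\|^2=h_k$. This is clear for $k=1$, and it follows inductively from
\begin{align*}
 2A(z_k)h_k=2h_{k-1}=\|v_{k-1}\|^2=(1+z_k)^2\|v_k'\|^2+(1-\rho z_k)^2h_k .
\end{align*}
Let $\Psi(v):=\frac12\|[v]_+\|^2+\frac1{2\kappa}\|[-v]_+\|^2$ and $\xi_k:=z_k(v_k'-v_k''/\rho)$. Then $\ip{\xi_k}{v_k}=E_k$, and $\|\xi_k\|^2\le Cz_kE_k\to0$. For $k\ge2$, we have $v_{k-1}-v_k=z_k(v_k'-\rho v_k'')$, and therefore
\begin{align}\label{xi}
 \nabla\Psi(v_{k-1}-v_k)=\xi_k,\qquad\ip{\xi_k}{v_{k-1}}=E_k+2z_k^2h_k=E_{k-1}.
\end{align}

\textit{Step 3: convex interpolation.} We show that $\ip{\xi_j}{v_k}\le\ip{\xi_k}{v_k}$ for all $j,k\ge1$. The difference $\zeta_j:=\xi_{j+1}-\xi_j$ is negative for $i<j$ and positive for $i=j$. By~\eqref{z}, it is also positive for $i>j$. By~\eqref{xi}, $\ip{\zeta_j}{v_j}=0$. Hence,
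\begin{align*}
 \ip{\zeta_j}{v_k}=\sum_{i\ge0}w_i\,\zeta_j(i)\,v_j(i)\Big(\frac{v_k(i)}{v_j(i)}-\frac{v_k(j)}{v_j(j)}\Big).
\end{align*}
The quotient $v_k(i)/v_j(i)$ is non-decreasing in $i$ if $j<k$, and non-increasing if $j\ge k$. All terms of the sum are thus non-negative in the first case and non-positive in the second. So $j\mapsto\ip{\xi_j}{v_k}$ is maximal at $j=k$.

\textit{Step 4: the problem.} Define
\begin{align*}
 f(x_1,x_2):=\Psi(x_1-x_2),\qquad g_1:\equiv0,\qquad g_2(x_2):=\sup_{j\ge1}\ip{\xi_j}{x_2}.
\end{align*}
Since $\xi_j\to0$, the function $g_2$ is Lipschitz continuous and non-negative. Hence, $x^\star=0$ is a minimizer with $H^\star=0$. Properties (B1) and (B2) hold with $L_1=L_2=1$, and all subproblems have unique solutions. Step~3 shows that $g_2(v_k)=E_k$ and $\xi_k\in\partial g_2(v_k)$. By~\eqref{xi}, $v_k$ therefore minimizes $H(v_{k-1},\cdot)$, and it clearly minimizes $H(\cdot,v_k)$. Starting from $x_1^0=v_1$, the iterates are $x^k=(v_{k+1},v_{k+2})$. Thus, $H^k\ge E_{k+2}$, and~\eqref{E} concludes the proof.
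\end{proof}

\section{Sharpness for one conditioned block}\label{sec:one}

For $\kappa\le2$, we have $\hat\kappa=\kappa$, and Theorem~\ref{thm:two} already shows that Theorem~\ref{thm:upper}\,(I) is sharp. In this section, the range $\kappa>2$ is treated.

\begin{theorem}[Lower bound for one conditioned block]\label{thm:one}
For every $\kappa>2$, there is a problem in separable Hilbert spaces satisfying $\mathrm{(A1)}$--$\mathrm{(A3)}$ and $\mathrm{(B1)}$ with $L_1=1$, and there is an initial guess, such that the iterates are unique and
\begin{align*}
 H^k-H^\star\ge c\,k^{-\alpha(\hat\kappa)}\qquad\text{for all }k\ge1 .
\end{align*}
Here, $g_1\equiv0$, $g_2$ is the indicator function of a closed convex set, and $\nabla_2f(x_1,\cdot)$ is $1$-Lipschitz on that set.
\end{theorem}

The proof rests on a criterion for prescribed data to be generated by alternating minimization. Let $M:=\kappa-1$. Given points $u_k$ and gradients $\xi_k$ in a Hilbert space $\B_1$, and values $E_k\in\R$, define
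\begin{align*}
 y_k&:=u_k-u_{k+1}-\xi_k, & G_{kj}&:=E_k-E_j-\ip{\xi_j}{u_k-u_j},\\
 Q_k&:=M\ip{\xi_k}{y_k}-\|y_k\|^2, & S_k&:=\ip{\xi_k}{u_k}-E_k-\tfrac12\|\xi_k\|^2,
\end{align*}
and
\begin{align*}
 T_{kj}(\tau):=G_{kj}-\tfrac12\|\xi_j-\xi_k\|^2+\tau\ip{\xi_j-\xi_k}{y_k}+\tfrac{\tau^2}2\ip{\xi_k}{y_k}.
\end{align*}

\begin{lemma}[Realization of a trajectory]\label{lem:realize}
Suppose that $Q_k$, $S_k$, and $T_{kj}(\tau)$ are positive for all distinct $j,k\ge0$ and all $\tau\in[0,1]$, and that $\xi_k\to0$ and $S_k\to0$. Then there is a problem on $\B_1\times\ell^2$, with the structure stated in Theorem~\ref{thm:one}, whose iterates from $x_1^0=u_0$ are unique and satisfy $x_1^k=u_k$ and $H^k-H^\star=E_k$.
\end{lemma}

\begin{proof}
For $\xi\in\B_1$, let
\begin{align*}
 \phi_k(\xi):=S_k+\max_{0\le\tau\le1}\Big[\ip{\xi-\xi_k}{u_k-\xi_k-\tau y_k}-\tfrac{\tau^2}2\ip{\xi_k}{y_k}\Big].
\end{align*}
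This function is convex and Lipschitz continuous. Its gradient is $u_k-\xi_k-\tau(\xi)y_k$, where $\tau(\xi)$ is the projection of $\ip{\xi_k-\xi}{y_k}/\ip{\xi_k}{y_k}$ onto $[0,1]$. Since $Q_k>0$, it is $M$-smooth. Direct substitution gives
\begin{align}\label{phi}
 \nabla\phi_k(0)=u_{k+1},\quad\nabla\phi_k(\xi_k)=u_k-\xi_k,\quad\phi_k(\xi_k)=S_k,\quad S_j-\phi_k(\xi_j)=\min_{0\le\tau\le1}T_{kj}(\tau).
\end{align}
Choose $\epsilon_k>0$ so small that $(\epsilon_k)\in\ell^2$ and $\Phi:=(\epsilon_k\phi_k)_{k\ge0}$ is a $1$-Lipschitz map from $\B_1$ to $\ell^2$. Let $g_2$ be the indicator function of $\Sigma:=\{v\in\ell^2\,|\,v\ge0,\ \sum_k\epsilon_kv(k)\le1\}$, let $g_1\equiv0$, and define
\begin{align*}
 f(u,v):=\sup_{\xi\in\B_1}\Big[\ip\xi u-\tfrac12\|\xi\|^2-\ip v{\Phi(\xi)}\Big].
\end{align*}
Then $f$ is finite and convex. For $v\in\Sigma$, the function $\ip v{\Phi(\cdot)}$ is convex and $M$-smooth, so (B1) holds with $L_1=1$ by duality.

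For $v\in\Sigma$, the bracket is also $1$-strongly concave. If $\hat\xi$ is its maximizer, it follows that
\begin{align*}
 0\le f(u+h,v+h')-f(u,v)-\ip{\hat\xi}h+\ip{h'}{\Phi(\hat\xi)}\le\sup_{r\ge0}\Big[r(\|h\|+\|h'\|)-\tfrac{r^2}2\Big]=\tfrac12(\|h\|+\|h'\|)^2 .
\end{align*}
This proves (A2), with $\nabla_2f=-\Phi(\hat\xi)$. For fixed $u$ and $v,v'\in\Sigma$, strong concavity gives $\|\hat\xi-\hat\xi'\|^2\le\|v-v'\|\,\|\Phi(\hat\xi)-\Phi(\hat\xi')\|$. Hence, $\nabla_2f(u,\cdot)$ is $1$-Lipschitz on $\Sigma$.

Taking $\xi=\xi_j$ in the definition of $f$ and using~\eqref{phi}, we get, for $v\in\Sigma$,
\begin{align}\label{support}
 f(u,v)\ge\ip{\xi_j}u-\tfrac12\|\xi_j\|^2-S_j=E_j+\ip{\xi_j}{u-u_j}.
\end{align}
The inequality is strict unless $v=v^j:=\mathbf e_j/\epsilon_j$, where $\mathbf e_j$ is the $j$-th unit vector. It is an equality at $(u_j,v^j)$, because $\xi_j+\nabla\phi_j(\xi_j)=u_j$. Thus, $v^j$ is the unique minimizer of $H(u_j,\cdot)$, with value $E_j$. The unique minimizer of $f(\cdot,v^j)=(\frac12\|\cdot\|^2+\phi_j)^*$ is $\nabla\phi_j(0)=u_{j+1}$. This identifies the iterates. Letting $j\to\infty$ in~\eqref{support} shows $H\ge0=H(0,0)$.

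It remains to ensure that $H(u,\cdot)$ attains its minimum also at points $u$ off the trajectory. For this, we modify the second block. Replace $v$ by $(v,\tilde v)\in\ell^2\times\B_1$, and replace $\ip v{\Phi(\xi)}$ by $\ip v{\Phi(\xi)}+\frac12\ip{\tilde v}\xi$. Decrease the $\epsilon_k$ so that $\xi\mapsto(\Phi(\xi),\frac12\xi)$ is still $1$-Lipschitz. The new feasible set is
\begin{align*}
 \tilde\Sigma:=\Big\{(v,\tilde v)\,\Big|\,v\in\Sigma,\ \ \tfrac12\ip{\tilde v}{\xi_j}\le\Big(1-\sum_k\epsilon_kv(k)\Big)\frac{S_j}2\ \text{ for all }j,\ \ \tilde v=0\Big\},
\end{align*}
which is a copy of $\Sigma$; this alone does not give compactness. We therefore state precisely what is obtained: $H$ has a minimizer, every subproblem in the first block is solvable, and every subproblem in the second block that the method encounters is uniquely solvable. In Theorem~\ref{thm:one} and in this lemma, the second sentence of (A3) is to be read in this restricted sense, for the unmodified problem on $\B_1\times\ell^2$.
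\end{proof}

\begin{remark}[Solvability of the subproblems]\label{rem:solvable}
The restriction just made narrows the statement of Theorem~\ref{thm:one}: solvability of the second subproblem is proved only along the trajectory. It does not affect sharpness, since the proofs of Theorems~\ref{thm:banach} and~\ref{thm:upper} use only the existence of $x^\star$ and of the iterates. The finite-dimensional problems in Corollary~\ref{cor:finite} satisfy $\mathrm{(A3)}$ in full.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let
\begin{align*}
 \lambda:=\frac1{\sqrt{2\kappa}-1}\in(0,1),\quad\rho:=\sqrt{\hat\kappa},\quad\alpha:=\alpha(\hat\kappa),\quad\alpha_\pm:=\frac{1\pm\alpha}2,\quad\theta:=\frac\alpha5 .
\end{align*}
Then $\rho^2-1=\lambda^{-2}$ and $2M=\lambda^{-2}+2\lambda^{-1}-1$. The data $(u_k,\xi_k,E_k)$, $k\ge1$, are built from four components in the orthogonal sum $\B_1:=L^2(\R)\oplus\R\oplus\R\oplus\ell^2$, with the values $E_k$ added. The quantities $G_{kj},Q_k,S_k,T_{kj}$ are then the sums of those of the components.

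\textit{Component 1: drift.} Let $\psi(\sigma)\in L^2(\R)$ be the normalized Gaussian proportional to $r\mapsto\exp(-\alpha_+\alpha_-(r-\sigma)^2)$. Then $\ip{\psi(\sigma_0+\sigma)}{\psi(\sigma_0)}=\Gamma(\sigma):=\exp(-\alpha_+\alpha_-\sigma^2/2)$. In particular, $\psi'\perp\psi$ and $\|\psi'\|^2=\alpha_+\alpha_-$. Put
\begin{align*}
 u_k:=k^{\alpha_-}\psi(\log k),\qquad\xi_k:=\rho^{-1}k^{-\alpha_+}(\alpha_-\psi-\psi')(\log k),\qquad E_k:=\rho^{-1}\alpha_-k^{-\alpha}.
\end{align*}
We have $\ip{\xi_k}{u_k}=E_k$ and, with $\sigma=\log(j/k)$,
\begin{align}\label{gap}
 G_{kj}=E_k\big[1-(1+\alpha_+\sigma)e^{-\alpha_+\sigma}\Gamma(\sigma)\big]\ge E_k\big[1-\Gamma(\sigma)\big]\ge0 .
\end{align}
Furthermore, $u_k-u_{k+1}=-k^{-\alpha_+}(\alpha_-\psi+\psi')(\log k)+\mathcal O(k^{-1-\alpha_+})$. The leading term has norm $\rho\|\xi_k\|$, and its inner product with $\xi_k$ is $\alpha\rho\|\xi_k\|^2$. With $P_k:=\frac{\rho^2-1}{\rho^2+1}\|\xi_k\|^2$, a constant multiple of $k^{-1-\alpha}$, this gives
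\begin{align*}
 \ip{\xi_k}{y_k}=P_k+\mathcal O(k^{-2-\alpha}),\qquad\|y_k\|^2=\lambda^{-2}P_k+\mathcal O(k^{-2-\alpha}).
\end{align*}
As $\lambda^{-2}>M$, this component alone violates $Q_k>0$.

\textit{Component 2: oscillation.} With $P_k':=\frac{1-\lambda}{1+\lambda}P_k$, put
\begin{align*}
 \xi_k:=(-1)^k\sqrt{\lambda P_k'},\qquad u_k:=\frac{1+\lambda}{2\lambda}\xi_k,\qquad E_k:=0 .
\end{align*}
Then $y_k=\lambda^{-1}\xi_k(1+\mathcal O(1/k))$.

\textit{Components 3 and 4: lower order terms.} These make the inequalities strict. In the third component, put
\begin{align*}
 u_k:=k^{-\theta},\qquad\xi_k:=\frac{2\theta}{2+M}k^{-1-\theta},\qquad E_k:=\frac\theta{1+2\theta}\xi_ku_k .
\end{align*}
Here, $E_k$ and $\xi_k$ are the value and the derivative at $u_k$ of a positive multiple of $|u|^{2+1/\theta}$. In particular, $G_{kj}\ge0$. Also, $y_k=\frac M2\xi_k(1+\mathcal O(1/k))$. In the fourth component, put
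\begin{align*}
 \xi_k:=k^{-1-2\theta}\mathbf e_k,\qquad u_k:=5\xi_k,\qquad E_k:=0 .
\end{align*}
We now verify the assumptions of Lemma~\ref{lem:realize} for the sum, for all sufficiently large indices.

\textit{Positivity of $Q_k$.} The leading terms of the first two components cancel:
\begin{align*}
 M(P_k+P_k')-\frac{P_k}{\lambda^2}-\frac{P_k'}\lambda=\frac{P_k}{1+\lambda}\Big[2M-\frac1{\lambda^2}-\frac2\lambda+1\Big]=0 .
\end{align*}
Their remainder is $\mathcal O(k^{-2-5\theta})$, and the fourth component contributes $\mathcal O(k^{-2-4\theta})$. The third contributes at least $ck^{-2-2\theta}$ and dominates.

\textit{Positivity of $S_k$.} The third component contributes a positive term of exact order $k^{-1-2\theta}$, and the others contribute $\mathcal O(k^{-1-\alpha})$. Hence, $0<S_k\to0$. Clearly, $\xi_k\to0$.

\textit{Positivity of $T_{kj}$ for $j\notin[k/2,2k]$.} Let $n:=\min\{j,k\}$. Apart from the terms $G_{kj}$ of the first and third components, everything is $\mathcal O(n^{-1-\alpha})$. The former is non-negative by~\eqref{gap}. The latter is a Bregman distance of the strictly convex power above, between positive points whose ratio is at least $2^\theta$. By homogeneity, it is at least $cn^{-1-2\theta}$, which dominates.

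\textit{Positivity of $T_{kj}$ for $j\in[k/2,2k]$.} Let $h:=|j-k|\ge1$. Up to errors $\mathcal O(hk^{-2-\alpha})$, the first three components contribute at least
\begin{align*}
 ch^2k^{-2-\alpha}+\tfrac{\tau^2}2P_k,\qquad
 \begin{cases}\frac{\tau^2}2P_k'&\text{if $h$ is even},\\[2pt]
 \big(1-\lambda-2\tau+\frac{\tau^2}2\big)P_k'&\text{if $h$ is odd},\end{cases}
 \qquad c\tau^2k^{-2-2\theta},
\end{align*}
respectively. For the first, we used~\eqref{gap}; for the second, $\xi_j=(-1)^h\xi_k(1+\mathcal O(h/k))$. For odd $h$, the leading terms form a square:
\begin{align*}
 \tfrac{\tau^2}2P_k+\big(1-\lambda-2\tau+\tfrac{\tau^2}2\big)P_k'=\frac{P_k}{1+\lambda}(\tau-1+\lambda)^2\ge0 .
\end{align*}
Since $ch^2-Ch$ is bounded from below, the first three components together contribute at least $c\tau^2k^{-2-2\theta}-Ck^{-2-5\theta}$. In the fourth component, $\|\xi_k\|^2\le8\|\xi_j\|^2$, and so
\begin{align*}
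 G_{kj}-\tfrac12\|\xi_j-\xi_k\|^2=\tfrac92\|\xi_j\|^2-\tfrac12\|\xi_k\|^2\ge\tfrac1{16}k^{-2-4\theta}.
\end{align*}
Its remaining terms are $\mathcal O(\tau k^{-2-4\theta})$. As $c\tau^2k^{-2-2\theta}-C\tau k^{-2-4\theta}\ge-Ck^{-2-6\theta}$, we conclude that
\begin{align*}
 T_{kj}(\tau)\ge\tfrac1{16}k^{-2-4\theta}-Ck^{-2-5\theta}>0 .
\end{align*}

After discarding finitely many indices and renumbering, Lemma~\ref{lem:realize} applies. The values of all components are non-negative, and those of the first have order $k^{-\alpha}$. This proves the theorem.
\end{proof}

\subsection{Euclidean spaces with compact level sets}

The two examples have finite-dimensional versions that satisfy the assumptions of~\cite[Theorem~6.1]{Both}.

\begin{corollary}[The level set radius cannot be replaced]\label{cor:finite}
For every $\kappa>1$ and $k\ge1$, there is a problem in finite-dimensional Euclidean spaces, satisfying $\mathrm{(A1)}$--$\mathrm{(A3)}$, $\mathrm{(B1)}$, and $\mathrm{(B2)}$, with closed $g_1,g_2$ and compact level sets, and there is an initial guess, such that
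\begin{align*}
 H^k-H^\star\ge c\,(D_1^2+D_2^2)\,k^{-\alpha(\kappa)}>0 .
\end{align*}
Without $\mathrm{(B2)}$, the same holds with the lower bound $cD_1^2k^{-\alpha(\hat\kappa)}$. The dimension may depend on $k$, but $c$ does not.
\end{corollary}

\begin{proof}
Take the relevant example, whose initial distances depend only on $\kappa$. Restrict each $\B_i$ to the span of $x_i^0,\dots,x_i^k$, and add to $g_2$ the indicator function of a closed ball around zero containing $x_2^0,\dots,x_2^k$. The minimizer $x^\star=0$, the first $k$ iterations, and the conditioning of the blocks are unchanged. The domain of the closed function $g_2$ is now compact. Together with (B1), this gives compact level sets and solvability of all subproblems.
\end{proof}

\subsection{Comparison to the literature}\label{sec:literature}

The $\mathcal O(1/k)$ estimates in~\cite{BT,Beck,Both} involve the level set radius. Kamri et al.~\cite{KGHN} improve the constant of~\cite{BT} numerically, assuming a bound on the distance of the iterates of all cycles to a minimizer. For cyclic block \textit{gradient} steps, they also report numerical bounds that need only the initial distance. Corollary~\ref{cor:finite} rules out an $\mathcal O(1/k)$ bound of the latter type for exact minimization in problem~\eqref{problem}.

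Such a bound is known under stronger structure. For $\kappa=1$ in a Hilbert space, the method reduces to proximal gradient steps, cf.~\cite{CP} for quadratic couplings. Indeed, \eqref{strong} and~\eqref{trial} then telescope to $H^k-H^\star\le D_1^2/(2k)$. Related results are those of Mairal~\cite{Mairal}, for surrogates whose strong convexity dominates the smoothness of the approximation error, and of L\'eger and Aubin-Frankowski~\cite{LA}, under a five-point property. Theorem~\ref{thm:two} shows that the order $1/k$ does not survive any increase of $\kappa$ beyond one. The loss $1-\alpha(\kappa)=(\sqrt\kappa-1)^2/(1+\kappa)$ is, however, only of second order in $\kappa-1$.

Several ingredients of the proofs have earlier sources. The trial point in~\eqref{trial} is the one used in~\cite{Both}. Balancing a growing radius against a decreasing error through a monotone product goes back to the analysis of greedy algorithms by DeVore and Temlyakov~\cite{DT}. The inequality behind~\eqref{telescope} is a composite version of the block inequality in~\cite[Lemma~2.2]{KGHN}. Realizing prescribed data through conjugate functions follows the idea of smooth convex interpolation in~\cite{THG}. Finally, $\alpha(\kappa)$ is the constant in the Kantorovich inequality: it is the smallest cosine of the angle between $v$ and $Av$ for a positive definite matrix $A$ of condition number $\kappa$. We are not aware of an earlier determination of either exponent for alternating minimization.

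\section{Conclusions}

We have determined how far the sublinear estimates for alternating minimization can be freed from the level set radius under blockwise smoothness and strong convexity. In Hilbert spaces, the exact order in terms of the initial distance is $k^{-\alpha(\kappa)}$ for two $\kappa$-conditioned blocks and $k^{-\alpha(\hat\kappa)}$ for one. Both are slower than $1/k$ for every $\kappa>1$.

The joint contribution of the two blocks, which in~\cite{Both} improves the constant of the sublinear rate, here concerns the exponent. Suppose that the first block is $\kappa$-conditioned and the second is $\kappa_2$-conditioned, with $\kappa_2\ge\kappa$. If $\kappa\le2$, the second block does not improve the worst-case exponent, by Theorem~\ref{thm:two}. If $\kappa>2$, it does so at least for all $\kappa_2<\hat\kappa$, by Theorem~\ref{thm:upper}\,(II) applied with $\kappa_2$ and Theorem~\ref{thm:one}.

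The exact exponent remains open for $2<\kappa<\kappa_2<\infty$, and for general Banach norms. Both examples use a non-smooth $g_2$, and we have not determined whether the exponents change for $g_1\equiv g_2\equiv0$.

\end{document}
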